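# Lyusternik's Theorem for Metric-Space-Valued Constraints and Necessary Optimality Conditions for Fully Interval Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Lyusternik's theorem for maps from a closed convex subset of a Banach space into an arbitrary metric space, assuming that the map has a continuous metric differential. Such a map satisfies an error bound at every point near a given one, with a uniform constant, if and only if the Hoffman constants of the linearized constraints are bounded near that point. The two best constants coincide. Under this condition, the tangent cone to the level set is the linearized cone. If the point is interior and the kernel is complemented, the map is also independent of the kernel variables in suitable bi-Lipschitz coordinates. No surjectivity is required, and the map may fold at every scale. Continuously gH-differentiable interval functions belong to this class. Under the same qualification, we obtain a multiplier rule for problems whose objective, constraints and decision variables are all intervals. We also obtain a maximum principle for interval control systems whose optimal radii are positive almost everywhere. Continuity of the derivative cannot be dropped.

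## 1 Introduction

Interval optimization models imprecise data by intervals, and its optimality conditions depend on how an interval-valued function is differentiated. Karush–Kuhn–Tucker (KKT) conditions were given by Wu [26] under differentiability of the extremum functions or Hukuhara differentiability. Chalco-Cano et al. [4] used generalized Hukuhara (gH) differentiability, and Van Luu and Mai [21] used convexificators of the extremum functions. Stefanini and Arana-Jiménez [20] introduced the total gH-derivative in several variables, which is the one used here. Interval-valued inequality constraints were treated, for example, in [5, 19].

Villanueva and de Oliveira [23] adapted the Dubovitskii–Milyutin formalism [8] to this derivative. They obtained a multiplier rule for an interval objective with smooth real-valued constraints and a convex abstract constraint. They left two problems open: constraints that are interval-valued, and decision variables that are intervals. They also indicated Banach spaces, continuous-time programming and optimal control as the intended scope of the theory (see also [22]).

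The obstacle lies in the equality constraints. The formalism computes their tangent cone by Lyusternik's theorem [16], which concerns smooth maps between Banach spaces with surjective derivative. A gH-derivative records only the absolute value of the increment of the radius. Hence a function with constant gH-derivative may fold infinitely often near a point, and it need not be differentiable or open there. Nonsmooth multiplier rules can be vacuous at such a point (Example 4.1).

The main goal of this work is to show that Lyusternik's theorem needs no linear structure in the target. Let $H$ map a closed convex subset $S$ of a Banach space into a metric space, and suppose that

$$d_M(H(x),H(z))=p_z(x-z)+o(\|x-z\|)$$

at each $z$, where the seminorm $p_z$ depends continuously on $z$. This is Kirchheim's metric differential [15]. Let $\kappa(z)$ be the Hoffman constant [12] of the linearized equation $p_z(h)=0$ on the tangent cone to $S$ at $z$. Let $\operatorname{sub}(z)$ be the best local error bound constant of the equation $H(x)=H(z)$. Theorem 3.1 states that

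$$\kappa(x^*)\le \operatorname{sub}(x^*)\le \limsup_{z\to x^*}\kappa(z),$$

where $z=x^*$ is allowed in the upper limit. When the right-hand side is finite, the tangent cone to the level set equals the linearized cone.

From this we derive a rank theorem at interior points with complemented kernel (Theorem 3.2), and a version for infinitely many uniformly regular equations (Theorem 3.3). We then obtain a multiplier rule that answers both questions of [23] for gH-differentiable data, when the equality constraints have continuous derivatives and bounded Hoffman constants (Theorem 3.4). A maximum principle is given in Section 4.

For smooth maps, the tangent cone formula is known under surjectivity [16], under Robinson's condition [18], and under constant rank conditions for finitely many constraints [2, 14]. Theorem 3.1 contains these formulas for equality constraints. It does not assert openness, which is false in this setting.

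Metric regularity theory is also available in metric spaces; see Ioffe [13]. Its infinitesimal criteria require the residual $d_M(H(\cdot),H(x^*))$ to have positive slope off the level set, or require the map to be open. Under our assumptions, the residual may have infeasible local minimizers accumulating at $x^*$.

Implicit function theorems for Lipschitz maps from $\mathbb R^n$ into metric spaces were proved by Azzam and Schul [1], Hajłasz and Zimmerman [10], and Esmayli, Goldstein and Hajłasz [7]. They need less regularity than ours, but their conclusions hold on subsets of positive measure. They do not describe the level set through a prescribed point, which is what optimality conditions require. To our knowledge, no theorem on a full neighborhood was available for metric targets.

In $\mathbb R^n$, at an interior point, tangent directions could be produced by integrating a continuous field of kernel vectors. This gives no error bound, and it is unavailable in infinite dimensions, where Peano's theorem fails [9]. We instead replace the residual by a length pseudometric, and use a retraction along almost null curves to show that this pseudometric has positive slope. Three tools are borrowed: length pseudometrics induced by a map (see, e.g., [25]), Palais's gluing of pseudo-gradient fields [17], and Ioffe's use of Ekeland's principle [6, 13].

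Section 2 contains the definitions and the problem. Section 3 contains the main theorem and the optimality conditions. Examples and applications are in Section 4, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic Definitions and Important Properties

Throughout, $E$ is a real Banach space, $S\subset E$ is closed and convex, and $x^*\in S$. We put $S_r=\{x\in S:\|x-x^*\|<r\}$. The tangent cone $T_S(z)$ is the closure of $\{\lambda(s-z):\lambda>0,\ s\in S\}$, and $N_S(z)\subset E^*$ is the normal cone. For continuous seminorms $p,p'$ on $E$, we write

$$\|p\|=\sup_{\|h\|\le1}p(h),\qquad \|p-p'\|=\sup_{\|h\|\le1}|p(h)-p'(h)|.$$

Let $x^*\in\mathcal L\subset E$. A vector $h$ is a *tangent direction* to $\mathcal L$ at $x^*$ if $\operatorname{dist}(x^*+th,\mathcal L)=o(t)$ as $t\downarrow0$. It is *contingent* if this holds along some sequence $t\downarrow 0$. It is *Clarke tangent* if $\operatorname{dist}(z+th,\mathcal L)=o(t)$ as $t\downarrow0$ and $z\to x^*$ in $\mathcal L$.

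**Definition 2.1** Let $(M,d_M)$ be a metric space. A continuous seminorm $p_z$ is a *metric differential* of $H:S\to M$ at $z\in S$ if

$$d_M(H(x),H(z))=p_z(x-z)+o(\|x-z\|)\quad\text{as }x\to z,\ x\in S.$$

The map $H$ is *continuously metrically differentiable near $x^*$* if it has metric differentials at all points of some $S_r$, and $\|p_x-p_z\|\to0$ as $x\to z$ for each $z\in S_r$.

No uniformity in $z$ is required of the remainder. A $C^1$ map into a Banach space has $p_z(h)=\|H'(z)h\|$.

**Definition 2.2** Given seminorms $p_z$, the *linearized cone* is $K(z)=\{h\in T_S(z):p_z(h)=0\}$. The *Hoffman constant* $\kappa(z)\in[0,\infty]$ is the infimum of the numbers $k\ge0$ such that

$$\operatorname{dist}(h,K(z))\le k\,p_z(h)\quad\forall h\in T_S(z).$$

The *level set* of $H$ through $z$ is $\mathcal L(z)=\{x\in S:H(x)=H(z)\}$. The *subregularity modulus* $\operatorname{sub}(z)$ is the infimum of the numbers $k\geq0$ such that

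$$\operatorname{dist}(x,\mathcal L(z))\le k\,d_M(H(x),H(z))\quad\text{for all }x\in S\text{ near }z.$$

We put $\bar\kappa=\inf_{r>0}\sup_{z\in S_r}\kappa(z)$.

Let $\mathcal K_C$ be the space of compact intervals, written in center-radius form as $A=[\underline a,\overline a]=(a^C;a^R)$. Its Pompeiu–Hausdorff metric is $d_H(A,B)=|a^C-b^C|+|a^R-b^R|$. We write $A\leqq_{LU}B$ if $\underline a\le\underline b$ and $\overline a\le\overline b$, and $A<_{LU}B$ if both inequalities are strict. The following is the definition of [20], taken relative to $S$.

**Definition 2.3** A function $F=(f^C;f^R):S\to\mathcal K_C$ is *gH-differentiable* at $z$ if there are $w^C,w^R\in E^*$ such that, as $x\to z$ in $S$,

$$f^C(x)-f^C(z)=\langle w^C,x-z\rangle+o(\|x-z\|),$$

$$|f^R(x)-f^R(z)|=|\langle w^R,x-z\rangle|+o(\|x-z\|).$$

Its derivative is $D_{gH}F(z)(h)=(\langle w^C,h\rangle;|\langle w^R,h\rangle|)$. The derivative is *continuous* if $w^C$ is norm-continuous in $z$ and $w^R$ is norm-continuous up to sign.

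A continuously gH-differentiable function is continuously metrically differentiable, with

$$p_z(h)=|\langle w^C,h\rangle|+|\langle w^R,h\rangle|.\tag{1}$$

Let $\mathcal DF(z)=\{w^C+\theta w^R:|\theta|\le1\}$. In $\mathbb R^n$, this segment is a diagonal of the box $\nabla_{gH}F(z)$ used in [23]. Its support function $\sigma_F(h)=\langle w^C,h\rangle+|\langle w^R,h\rangle|$ is the upper endpoint of $D_{gH}F(z)(h)$, and

$$\max\{\underline f(x)-\underline f(z),\ \overline f(x)-\overline f(z)\}=\sigma_F(x-z)+o(\|x-z\|).\tag{2}$$

We use two classical results.

**Theorem 2.1** (Ekeland [6]) *Let $\psi\ge0$ be continuous on a nonempty closed set $X\subset E$. For $x\in X$ and $c>0$, there is $u\in X$ with $\psi(u)+c\|u-x\|\le\psi(x)$ and $\psi(u)\le\psi(u')+c\|u'-u\|$ for all $u'\in X$.*

**Theorem 2.2** (Robinson–Ursescu, see [3]) *Let $A$ be a bounded linear map from $E$ to a Banach space. If $0\in\operatorname{int}A(S-x^*)$, then $0\in\operatorname{int}A(S_1-x^*)$.*

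### 2.2 The Interval Optimization Problem

We consider

$$\begin{aligned}&\text{minimize } &&F(x)\\ &\text{subject to } &&G_i(x)\leqq_{LU}A_i,\ i\in I,\\ &&&H_j(x)=B_j,\ j\in J,\\ &&&x\in S,\end{aligned}\tag{IOP}$$

where $F,G_i,H_j:S\to\mathcal K_C$ and $A_i,B_j\in\mathcal K_C$. The set $I$ is finite and $J$ is arbitrary.

Interval decision variables correspond to $S\subset\mathcal K_C^n=\mathbb R^n\times\mathbb R^n_+$, and interval-valued decision functions to $S\subset C([0,1];\mathcal K_C^n)$. The data need only be defined on $S$. The interior of $S$ may be empty, and a solution may have degenerate intervals as components.

A feasible point $x^*$ is a *local weak LU-solution* if no feasible $x$ near $x^*$ satisfies $F(x)<_{LU}F(x^*)$. We denote by $I(x^*)$ the set of $i\in I$ for which $G_i(x^*)<_{LU}A_i$ fails.

## 3 Necessary Optimality Conditions

We first study a constraint with values in a metric space, and return to (IOP) in the last subsection. The following is our main result.

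**Theorem 3.1** *Let $H:S\to M$ be continuously metrically differentiable near $x^*$.*

*(i) We have $\kappa(x^*)\le\operatorname{sub}(x^*)\le\bar\kappa$. Moreover, $\inf_{r>0}\sup_{z\in S_r}\operatorname{sub}(z)=\bar\kappa$.*

*(ii) If $\bar\kappa<k<\infty$, there is $r>0$ such that*

$$\operatorname{dist}(x,\mathcal L(z))\le k\int_0^1p_{z+t(x-z)}(x-z)\,dt\quad\forall x,z\in S_r.$$

*(iii) If $\bar\kappa<\infty$, then the contingent cone, the cone of tangent directions and the Clarke tangent cone to $\mathcal L(x^*)$ at $x^*$ all equal $K(x^*)$.*

The proof occupies the next three subsections. First we check that the condition $\bar\kappa<\infty$ includes the usual regularity conditions.

**Proposition 3.1** *Let $z\mapsto p_z$ be continuous. Each of the following implies $\bar\kappa<\infty$.*

*(a) We have $p_z(h)=\|A_zh\|$, where the $A_z$ are bounded linear maps into a Banach space, $\|A_z-A_{x^*}\|\to0$ as $z\to x^*$, and $0\in\operatorname{int}A_{x^*}(S-x^*)$.*

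*(b) We have $x^*\in\operatorname{int}S$, and $\ker p_z$ has the same finite codimension for all $z$ near $x^*$.*

*Proof* (a) By Theorem 2.2, there is $\alpha>0$ such that every $y$ with $\|y\|\le\alpha$ equals $A_{x^*}(s-x^*)$ for some $s\in S_1$. For $z$ in a neighborhood of $x^*$ independent of $y$, the vector $v=s-z\in T_S(z)$ satisfies $\|v\|\le2$ and $\|A_zv-y\|\le\alpha/2$.

Rescaling and iterating within the closed convex cone $T_S(z)$, we write any $y$ as $A_zv$ with $v\in T_S(z)$ and $\|v\|\le4\|y\|/\alpha$. For $h\in T_S(z)$ and $y=-A_zh$, we get $h+v\in K(z)$. Thus $\kappa(z)\le4/\alpha$.

(b) Let $Y$ be a complement of $\ker p_{x^*}$. There is $\alpha>0$ with $p_z(y)\ge\alpha\|y\|$ for all $y\in Y$ and all $z$ near $x^*$. Equality of codimensions gives $E=\ker p_z\oplus Y$, and so $\kappa(z)\le1/\alpha$. ∎

### Retraction onto a Transversal Cone

Until the end of the proof of Theorem 3.3, we translate so that $x^*=0$. Let $z\mapsto p_z$ be any continuous field of continuous seminorms on $D=S_R$. Let $\Lambda,\kappa_0,\kappa_1,\epsilon$ be positive constants such that

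$$\begin{gathered}\|p_z\|\le\Lambda,\qquad\|p_z-p_0\|\le\epsilon,\qquad\kappa(z)\le\kappa_0\qquad\forall z\in D,\\ \beta:=1-q-3\kappa_1\epsilon>0,\qquad\text{where } q:=\kappa_0/\kappa_1+\kappa_0\epsilon.\end{gathered}\tag{3}$$

The *length* of a piecewise $C^1$ curve $\gamma$ in $D$ is $\int p_{\gamma(t)}(\dot\gamma(t))\,dt$. Let $\rho(x,z)$ be the infimum of the lengths of such curves joining $x$ to $z$. Then $\rho$ is a pseudometric, and

$$\rho(x,z)\le\int_0^1p_{z+t(x-z)}(x-z)\,dt\le\Lambda\|x-z\|.\tag{4}$$

The *transversal cone* is $\Gamma=\{h\in E:\|h\|\le\kappa_1p_0(h)\}$. The next lemma moves all of $D$ into a translate of $\Gamma$, continuously and at arbitrarily small cost in $\rho$.

**Lemma 3.1** *Let $u\in S$ with $\|u\|<\beta R/2$, and let $\delta>0$. There is a continuous map $P=P_{u,\delta}:D\to D$ with $P(u)=u$ such that, for all $z\in D$,*

$$P(z)-u\in\Gamma,\qquad\|P(z)-u\|\le\|z-u\|,$$

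$$\rho(P(z),z)\le\delta,\qquad p_0(P(z)-z)\le\frac{3\epsilon}{\beta}\|z-u\|.$$

*Proof* Put

$$\theta(z)=\|z-u\|-\kappa_1p_0(z-u),\qquad O=\{z\in D:\theta(z)>0\},\qquad \eta=\min\{\epsilon,\beta\delta/(2R)\}.$$

We first construct a vector field $V$ on $O$ such that

$$\|V(z)-(u-z)\|\le q\|u-z\|,\qquad p_z(V(z))\le\eta\|u-z\|.\tag{5}$$

Let $y\in O$ and $h=u-y\in T_S(y)$. Then $p_y(h)<(1/\kappa_1+\epsilon)\|h\|$, so $\operatorname{dist}(h,K(y))<q\|h\|$. Choose $v\in K(y)$ with $\|v-h\|<q\|h\|$, and approximate it by $\lambda_y(s_y-y)$ with $\lambda_y>0$ and $s_y\in S$. If the approximation is close enough, the field $z\mapsto\lambda_y(s_y-z)$ satisfies (5) strictly at $y$. By continuity, it satisfies (5) in a neighborhood of $y$ in $O$.

Glue these fields by a locally finite, locally Lipschitz partition of unity on the metric space $O$. Both conditions in (5) are convex in $V(z)$, so they persist. The resulting field has the form $V(z)=\lambda(z)(s(z)-z)$, where $\lambda>0$ and $s:O\to S$ are locally Lipschitz.

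Now consider

$$\dot z=m(z)V(z),\qquad m(z)=\theta(z)/\|z-u\|\in(0,1].$$

After a change of time, this is $\dot z=s(z)-z$, that is,

$$z(t)=e^{-t}z(0)+\int_0^te^{\tau-t}s(z(\tau))\,d\tau.$$

The right-hand side is an average of points of $S$. Hence the contraction principle gives a unique local forward solution in $O$. By Gronwall's inequality, it depends continuously on $z(0)$.

Along a solution of the original equation, (3) and (5) give

$$\|\dot z\|\le2\theta,\qquad p_z(\dot z)\le\eta\theta,\qquad p_0(\dot z)\le3\epsilon\theta.\tag{6}$$

For small $\tau>0$, write

$$z+\tau mV=(1-\tau m)z+\tau mu+\tau m\,(V-(u-z)).$$

Together with (5), this gives, for almost every $t$,

$$\frac d{dt}\|z-u\|\le-(1-q)\theta,\qquad\frac d{dt}\|z\|\le m\big(2\|u\|-(1-q)\|z\|\big).$$

Consequently, $-3\theta\le\dot\theta\le-\beta\theta$ almost everywhere, and

$$\|z(t)\|\le\max\{\|z(0)\|,\ 2\|u\|/(1-q)\}<R.$$

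On bounded time intervals, the solution therefore has bounded speed and stays in a subset of $O$ that is closed in $E$. So it exists for all $t\ge0$, and

$$\int_t^\infty\theta(z(\tau))\,d\tau\le\beta^{-1}e^{-\beta t}\theta(z(0)).$$

By (6), the limit $P(z(0))=\lim_{t\to\infty}z(t)$ exists in $D$, and the convergence is uniform in $z(0)\in O$. Hence $P$ is continuous on $O$, and $\theta(P(z))=0$ there.

Set $P(z)=z$ on $D\setminus O$. Since $\|P(z)-z\|\le2\max\{\theta(z),0\}/\beta$, the map $P$ is continuous on $D$. The distance to $u$ does not increase along solutions. The last two estimates follow by integrating (6) and using $\theta(z)\le\|z-u\|<2R$. ∎

### An Error Bound for the Length Pseudometric

Let $c>0$ and $0<r_0\le\beta R/2$. We consider the following separation property.

**(S)** For every $u\in S_{r_0}$ there is $e_u>0$ such that $\rho(x,u)\ge c\|x-u\|$ whenever $x\in D$, $x-u\in\Gamma$ and $\|x-u\|\le e_u$.

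The radii $e_u$ need not be locally bounded away from zero. Nevertheless, (S) implies estimates that do not involve them.

**Lemma 3.2** *Assume (3) and (S). If $u\in S_{r_0}$, $y\in D$, $\delta>0$ and $\rho(u,y)+\delta<ce_u$, then*

$$c\,\|P_{u,\delta}(y)-u\|\le\rho(u,y)+\delta.$$

*Proof* Choose a curve $\gamma$ from $u$ to $y$ of length less than $ce_u-\delta$. The continuous curve $P\circ\gamma$ starts at $u$, lies in $u+\Gamma$, and stays at $\rho$-distance less than $ce_u$ from $u$. By (S), it cannot meet the sphere $\|x-u\|=e_u$. Hence $\|P(y)-u\|<e_u$, and (S) gives

$$c\|P(y)-u\|\le\rho(P(y),u)\le\rho(u,y)+\delta.\qquad∎$$

**Proposition 3.2** *Assume (3) and (S). Put*

$$r=\frac{r_0}{1+4\Lambda/c},\qquad C=\frac{\Lambda+3\epsilon/\beta}{c},\qquad Z(z)=\{y\in D:\rho(y,z)=0\}.$$

*Then, for all $x,z\in S_r$,*

$$\operatorname{dist}(x,Z(z))\le\rho(x,z)/c,\tag{7}$$

$$p_0(x-z)\le C\rho(x,z)+(3\epsilon/\beta)\|x-z\|.\tag{8}$$

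*Proof* Let $\psi=\rho(\cdot,z)$ and $c'\in(c/2,c)$. By (4), $\psi$ is Lipschitz, and there is $r'$ with

$$\|x\|+\psi(x)/c'<r'<r_0.$$

Apply Theorem 2.1 on $X=\{y\in S:\|y\|\le r'\}$ with constant $c'$. We obtain $u\in X$ such that $\|u-x\|\le\psi(x)/c'$ and

$$\psi(u)\le\psi(u')+c'\|u'-u\|\quad\forall u'\in X.\tag{9}$$

In particular, $\|u\|<r'$. We claim that $\psi(u)=0$.

Suppose not, and fix $\tau>0$ such that

$$\tau<\psi(u),\qquad 2\tau<ce_u,\qquad \|u\|+2\tau/c\le r'.$$

For $\delta\in(0,\tau)$, take a curve from $u$ to $z$ of length less than $\psi(u)+\delta$. Let $y$ be the endpoint of an initial arc of length $\tau$. Then $\rho(u,y)\le\tau$ and $\psi(y)\le\psi(u)-\tau+\delta$.

The point $y$ may be far from $u$ in norm. However, by Lemmas 3.1 and 3.2, the point $u'=P_{u,\delta}(y)$ satisfies

$$\|u'-u\|\le(\tau+\delta)/c,\qquad\psi(u')\le\psi(u)-\tau+2\delta.$$

Thus $u'\in X$, and (9) gives $\tau-2\delta\le(c'/c)(\tau+\delta)$. This is false for small $\delta$. Hence $u\in Z(z)$, and letting $c'\uparrow c$ proves (7).

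Next, let $y\in Z(z)$. For small $\delta$, Lemma 3.2 gives $\|P_{z,\delta}(y)-z\|\le\delta/c$. Using the last estimate in Lemma 3.1 and letting $\delta\downarrow0$, we obtain $p_0(y-z)\le(3\epsilon/\beta)\|y-z\|$. Therefore

$$p_0(x-z)\le(\Lambda+3\epsilon/\beta)\|x-y\|+(3\epsilon/\beta)\|x-z\|.$$

Taking the infimum over $y$ and using (7) proves (8). ∎

### Characterization of the Cone of Tangent Directions

**Lemma 3.3** *Assume (3), and let $p_z$ be a metric differential of $H$ at each $z\in D$. Then*

$$d_M(H(x),H(z))\le\rho(x,z)\quad\forall x,z\in D.$$

*Moreover, (S) holds with $r_0=\beta R/2$ and $c=1/\kappa_1-2\epsilon>0$.*

*Proof* Along a piecewise $C^1$ curve, the continuous function $t\mapsto d_M(H(\gamma(t)),H(\gamma(0)))$ has upper right Dini derivative at most $p_{\gamma(t)}(\dot\gamma(t))$. Integration proves the first assertion.

Choose $e_u$ so that, for $x\in S$ with $\|x-u\|\le e_u$,

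$$d_M(H(x),H(u))\ge p_u(x-u)-\epsilon\|x-u\|.\tag{10}$$

If $x-u\in\Gamma$, the right-hand side is at least $c\|x-u\|$. Finally, $c>0$ because $3\kappa_1\epsilon<1$. ∎

*Proof of Theorem 3.1* Suppose first that $\bar\kappa<k<\infty$, and choose $\bar\kappa<\kappa_0<\kappa_1<k$. Take $\epsilon>0$ so small that $\beta>0$ and

$$(1+2\epsilon/c)/c<k,\qquad\text{where }c=1/\kappa_1-2\epsilon.$$

Then choose $R$ and $\Lambda$ so that (3) holds. By Lemma 3.3, Proposition 3.2 applies and $Z(z)\subset\mathcal L(z)$. Now (4) and (7) prove (ii).

For the upper bound in (i), let $x\in S_r$ with $\|x\|\le e_0$. Put $y=P_{0,\delta}(x)$ and $a=d_M(H(x),H(0))+\delta$. Since $y\in\Gamma$ and $\|y\|\le e_0$, inequality (10) gives

$$a\ge d_M(H(y),H(0))\ge p_0(y)-\epsilon\|y\|\ge c\|y\|.$$

Therefore, by (3) and (4),

$$\rho(x,0)\le\delta+p_0(y)+\epsilon\|y\|\le\delta+(1+2\epsilon/c)\,a.$$

Letting $\delta\downarrow0$ and using (7), we get $\operatorname{sub}(0)\le k$. Hence $\operatorname{sub}(0)\le\bar\kappa$, an inequality that is trivial when $\bar\kappa=\infty$.

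For the lower bound, let $\operatorname{sub}(0)<k<\infty$ and $h=\lambda s$ with $\lambda>0$ and $s\in S$. For small $t>0$, there is $z_t\in\mathcal L(0)$ with

$$\|z_t-th\|\le kt\,p_0(h)+o(t).$$

Differentiability at $0$ gives $p_0(z_t/t)\to0$. By density, for every $h\in T_S(0)$ and $\delta>0$ there is thus $h'\in T_S(0)$ with

$$p_0(h')\le\delta,\qquad\|h'-h\|\le kp_0(h)+\delta.$$

Iterating with $\delta2^{-n}$, $n\geq0$, gives a Cauchy sequence. Its limit lies in $K(0)$, within distance $kp_0(h)+2(k+1)\delta$ of $h$. Hence $\kappa(0)\le k$. The last assertion of (i) follows by applying both bounds at every point near $x^*$.

For (iii), Definition 2.1 shows that contingent directions belong to $K(0)$. Conversely, let $h\in K(0)$, let $z_n\to0$ in $\mathcal L(0)$, and let $t_n\downarrow0$. Fix $h'=\lambda s$ with $\lambda>0$ and $s\in S$. Applying (ii) to $z_n$ and $z_n+t_n\lambda(s-z_n)\in S$, we find

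$$\limsup_{n\to\infty}\frac{\operatorname{dist}(z_n+t_nh,\mathcal L(0))}{t_n}\le\|h-h'\|+kp_0(h').$$

The right-hand side tends to zero as $h'\to h$. So $h$ is Clarke tangent. The cone of tangent directions lies between the other two cones, which completes the proof. ∎

In the next two proofs we take $\kappa_1=2\kappa_0$ and $\epsilon\le1/(48\kappa_0)$. Then $\beta\geq 1/4$, and the constant $c$ of Lemma 3.3 is at least $1/(4\kappa_0)$. In particular,

$$3\epsilon/\beta\le12\epsilon\le1/(4\kappa_0).\tag{11}$$

**Theorem 3.2** (Rank theorem) *Let $H$ be continuously metrically differentiable near $x^*\in\operatorname{int}S$, with $\bar\kappa<\infty$. Suppose that $K=\ker p_{x^*}$ has a closed complement $Y$. Then there is a bi-Lipschitz homeomorphism $\Psi$ from a neighborhood of $0$ in $K\times Y$ onto a neighborhood of $x^*$ such that*

$$\Psi(0,y)=x^*+y,\qquad H(\Psi(v,y))=H(x^*+y).$$

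*In particular, this holds at an interior point whenever the continuous metric differential has constant finite rank.*

*Proof* Fix $\kappa_0>\bar\kappa$. Let $Q$ be the projection onto $K$ along $Y$, and put $b=\kappa_0\|\mathrm{Id}-Q\|$. For every $h\in E$,

$$\|h\|\le\|Qh\|+bp_0(h).$$

Require also that $24b\epsilon\le1$ and $16\kappa_0\epsilon\|Q\|\le1$, and take $R$ so small that $D$ is a ball. By (8) and (11),

$$\|x-z\|\le2\|Q(x-z)\|+2bC\rho(x,z)\quad\forall x,z\in S_r.\tag{12}$$

We claim that, for small $z\in E$ and $v\in K$, there is $X(z,v)\in Z(z)\cap S_r$ with $QX(z,v)=v$. Start from $x_0=z$. Given $x_n\in Z(z)$, put $v_n=v-Qx_n\in K$. By (3) and (4),

$$\rho(x_n+v_n,z)\le\epsilon\|v_n\|.$$

By (7), there is $x_{n+1}\in Z(z)$ with $\|x_{n+1}-x_n-v_n\|\le8\kappa_0\epsilon\|v_n\|$. It follows that

$$\|v_{n+1}\|\le\|v_n\|/2,\qquad \|x_{n+1}-x_n\|\le2\|v_n\|.$$

All points used stay within distance $4\|v_0\|$ of $z$. For small $z$ and $v$, the iteration is therefore well defined and converges to the required point.

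By (12) and (4), $X(z,v)$ is unique and Lipschitz in $(z,v)$. Define

$$\Psi(v,y)=X(y,v),\qquad\Phi(x)=(Qx,X(x,0))\in K\times Y.$$

Both maps are Lipschitz and fix the origin. By uniqueness, they are mutually inverse near the origin and $\Psi(0,y)=y$. Since $\Psi(v,y)\in Z(y)\subset\mathcal L(y)$, the formula for $H$ follows. The last assertion uses Proposition 3.1(b). ∎

Now let $H_j:S\to M_j$, $j\in J$, be a family of maps into metric spaces, with metric differentials $p^j_z$. Put $p_z=\sup_jp^j_z$, and let $\mathcal L(z)$ be the common level set. We use the following assumptions.

**(A1)** On some $S_R$, all the differentials $p^j_z$ exist and have uniformly bounded norms. For each $z\in S_R$, we have $\sup_j\|p^j_x-p^j_z\|\to0$ as $x\to z$.

**(A2)** The Hoffman constants of $p_z$ are bounded near $x^*$. If $J$ is infinite, those of the $p^j_z$ are also bounded on a common neighborhood, uniformly in $j$.

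The remainders in Definition 2.1 need not be uniform in $j$. Thus, for infinite $J$, the joint map need not satisfy the hypothesis of Theorem 3.1.

**Theorem 3.3** *Under (A1) and (A2), assertion (ii) of Theorem 3.1 holds for some finite $k$, and assertion (iii) holds.*

*Proof* If $J$ is finite, apply Theorem 3.1 to the product map with the maximum metric.

If $J$ is infinite, we can arrange (3) for $p$ and for all $p^j$, with the same constants. Let $\rho_j\le\rho$ be the pseudometric of $p^j$. Lemma 3.3, (8) and (11) give $r$ and $C$, independent of $j$, such that

$$p_0^j(x-u)\le C\rho_j(x,u)+\frac{\|x-u\|}{4\kappa_0}\quad\forall x,u\in S_r.$$

Take the supremum over $j$. If $x-u$ lies in the transversal cone of $p_0$, we obtain $\rho(x,u)\ge\|x-u\|/(4\kappa_0C)$. Hence $p$ satisfies (S) with $r_0=r$ and $c=1/(4\kappa_0C)$.

Since $\rho(x,z)=0$ implies $H_j(x)=H_j(z)$ for every $j$, estimates (4) and (7) give (ii). Assertion (iii) follows as before. ∎

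### The Multiplier Rule

We return to (IOP). Let $w_j^C,w_j^R$ denote the derivative of $H_j$ at $x^*$, and let $p^j_z$ be given by (1).

**Lemma 3.4** *Let $\kappa(x^*)<\infty$, and let $\varphi$ be continuous and sublinear on $E$ and nonnegative on $K(x^*)$. Then there are $\xi\in\partial\varphi(0)$, $\zeta\in E^*$ and $L\ge0$ such that*

$$|\langle\zeta,h\rangle|\le Lp_{x^*}(h)\quad\forall h\in E,\qquad 0\in\xi+\zeta+N_S(x^*).\tag{13}$$

*If $J$ is finite, then $\zeta=\sum_{j\in J}(\lambda_jw_j^C+\nu_jw_j^R)$ for some $\lambda_j,\nu_j\in\mathbb R$.*

*Proof* Let $L$ be $\kappa(x^*)$ times a Lipschitz constant of $\varphi$. Then $\varphi+Lp_{x^*}\ge0$ on $T_S(x^*)$, so the origin minimizes this function on that cone. The sum rule of convex analysis gives (13). For finite $J$, the functional $\zeta$ vanishes on the common kernel of the $w_j^C,w_j^R$, and hence lies in their span. ∎

**Theorem 3.4** *Let $x^*$ be a local weak LU-solution of (IOP). Assume that $F$ and the $G_i$ are gH-differentiable at $x^*$. Assume that the $H_j$ are gH-differentiable near $x^*$ and satisfy (A1) and (A2). Then there are $\mu_0\ge0$ and $\mu_i\ge0$, $i\in I(x^*)$, with sum one, and $\zeta\in E^*$ bounded by a multiple of $p_{x^*}$, such that*

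$$0\in\mu_0\mathcal DF(x^*)+\sum_{i\in I(x^*)}\mu_i\mathcal DG_i(x^*)+\zeta+N_S(x^*).\tag{14}$$

*If $J$ is finite, then $\zeta=\sum_j(\lambda_jw_j^C+\nu_jw_j^R)$. If some $d\in K(x^*)$ satisfies $D_{gH}G_i(x^*)(d)<_{LU}[0,0]$ for all $i\in I(x^*)$, then $\mu_0>0$.*

*Proof* Let $\varphi$ be the maximum of $\sigma_F$ and the $\sigma_{G_i}$, $i\in I(x^*)$. Suppose that $\varphi(h)<0$ for some $h\in K(x^*)$. By Theorem 3.3, there are points $x_t=x^*+th+o(t)$ in $\mathcal L(x^*)$.

By (2), for small $t>0$ we have $F(x_t)<_{LU}F(x^*)$ and $G_i(x_t)<_{LU}G_i(x^*)$ for $i\in I(x^*)$. The other inequalities hold by continuity. This contradicts optimality, so $\varphi\ge0$ on $K(x^*)$.

The set $\partial\varphi(0)$ is the convex hull of the segments $\mathcal DF(x^*)$ and $\mathcal DG_i(x^*)$, $i\in I(x^*)$. Hence Lemma 3.4 gives (14). If $\mu_0=0$, evaluating (14) at $d$ gives $0\le\sum_i\mu_i\sigma_{G_i}(d)<0$, which is impossible. ∎

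The positive linear independence constraint qualification of [23] extends as follows.

**Definition 3.1** Let $J$ be finite. We say that (PLICQ) holds at $x^*$ if the inclusion

$$0\in\sum_{i\in I(x^*)}\mu_i\mathcal DG_i(x^*)+\sum_{j\in J}(\lambda_jw_j^C+\nu_jw_j^R)+N_S(x^*),\qquad\mu_i\ge0,$$

forces all $\mu_i,\lambda_j,\nu_j$ to vanish. The term with $\nu_j$ is omitted when $H_j$ is real-valued.

**Corollary 3.1** *Let $x^*$ be a local weak LU-solution of (IOP), with $J$ finite. Assume that $F$ and the $G_i$ are gH-differentiable at $x^*$, that the $H_j$ are continuously gH-differentiable near $x^*$, and that (PLICQ) holds. Then there are $\mu_i\ge0$ and $\lambda_j,\nu_j\in\mathbb R$ such that*

$$0\in\mathcal DF(x^*)+\sum_{i\in I(x^*)}\mu_i\mathcal DG_i(x^*)+\sum_{j\in J}(\lambda_jw_j^C+\nu_jw_j^R)+N_S(x^*).$$

*Proof* Let $A_z:E\to\mathbb R^N$ list the functionals $w_j^C(z),w_j^R(z)$, omitting $w_j^R$ for real-valued $H_j$. Choose the signs so that $A_z\to A_{x^*}$. By (PLICQ), the convex set $A_{x^*}(S-x^*)$ has no supporting hyperplane at $0$, so $0$ is an interior point of it. Proposition 3.1(a) gives (A2). In (14), (PLICQ) excludes $\mu_0=0$, and we divide by $\mu_0$. ∎

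For smooth real-valued constraints in $\mathbb R^n$, this gives [23, Theorem 3.7], with a segment in place of the box $\nabla_{gH}F(x^*)$. The Lipschitz assumption on $F$ and the assumption $\operatorname{int}S\ne\emptyset$ are not needed.

## 4 Examples and Possible Applications

**Example 4.1** (Folds at every scale) Let $\phi$ be the even Lipschitz function with $\phi(0)=0$ whose slope is $-1$ on the intervals $(2^{-n},2^{-n}+8^{-n})$, $n\ge1$, and $1$ elsewhere on $(0,\infty)$. Then $\phi>0$ away from zero, and $\phi(t)=|t|+O(|t|^3)$. On $\mathbb R^3$, consider the constraint

$$H(x)=(x_3;\phi(x_1))=[0,0].$$

Its gH-derivative is constant, with $w^C=e_3$ and $w^R=e_1$, so (PLICQ) holds. The feasible set is the $x_2$-axis.

The residual $|x_3|+\phi(x_1)$ has infeasible local minimizers accumulating at the origin. Thus slope criteria for the residual do not apply. Also, $0\in\partial\phi(0)$, so the nonsmooth Fritz John rule for the two endpoint equations holds at every feasible point, for every Lipschitz objective. In contrast, Corollary 3.1 correctly rejects every feasible point for the objective $x_2$.

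For the objective $x_1$, all feasible points are optimal. Since $\nabla_{gH}H=([-1,1],[0,0],[1,1])$, no $\lambda$ satisfies $0\in e_1+\lambda\nabla_{gH}H$. An interval equation therefore needs two multipliers in general.

**Example 4.2** (Continuity cannot be dropped) The function

$$H(x)=\Big(x_3;\sqrt{x_1^2+x_2^4}\Big)$$

is locally Lipschitz and gH-differentiable everywhere. At the origin it has the same derivative as in Example 4.1. However, $H(x)=[0,0]$ only for $x=0$. So the origin is optimal for the objective $x_2$ and satisfies (PLICQ), but has no multipliers. For real-valued equations, continuity nearby and differentiability at the solution suffice, by Halkin's theorem [11]. That theorem therefore has no gH analogue.

Bounded Hoffman constants do not replace continuity either. Let $H$ be a real function near $0$, with $H(0)=0$, that zigzags with slopes $\pm1$ between the graphs of $t^2$ and $2t^2$. Then $p_0=0$ and $p_z(h)=|h|$ for $z\ne0$, so $\kappa(z)\le1$. Yet $K(0)=\mathbb R$ and $\mathcal L(0)=\{0\}$.

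**Example 4.3** (Continuous-time constraints) Let $S=E=C([0,1];\mathbb R^m)$, and impose $\tilde H(t,x(t))=B(t)$ for all $t\in[0,1]$. Assume that $\tilde H(t,\cdot)$ is gH-differentiable with jointly continuous derivative, and that $w^C,w^R$ are linearly independent along $x^*$. Then (A1) holds with $J=[0,1]$.

Choose the sign of $w^R$ continuously in a tube around $x^*$. The operators

$$A_zh=(\langle w^C,h\rangle,\langle w^R,h\rangle)\in C([0,1];\mathbb R^2)$$

have uniformly bounded pointwise right inverses for $z$ near $x^*$, which gives (A2). By the Riesz representation theorem, the multiplier in (14) is

$$\langle\zeta,h\rangle=\int\langle w^C,h\rangle\,d\lambda+\int\langle w^R,h\rangle\,d\nu$$

for two signed measures $\lambda$ and $\nu$.

We close with an optimal control problem in which states and controls are intervals:

$$\begin{aligned}&\text{minimize } &&F(X(0),X(1))\\ &\text{subject to } &&X'_{gH}(t)=\Phi(X(t),U(t)),\quad U(t)\in\mathcal U\quad\text{a.e.},\\ &&&H_j(X(0),X(1))=B_j,\ j\in J.\end{aligned}\tag{ICP}$$

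Here $X:[0,1]\to\mathcal K_C^n$ is absolutely continuous, $U$ is measurable, $\mathcal U\subset\mathcal K_C^m$ is compact, and $J$ is finite. The dynamics mean that

$$\dot X_i^C=\Phi_i^C(X,U),\qquad|\dot X_i^R|=\Phi_i^R(X,U).$$

Each $\Phi_i$ is assumed continuous, and gH-differentiable in $X$ with jointly continuous derivative $(v_i^C,v_i^R)$. We put $S=\mathcal K_C^n\times\mathcal K_C^n$.

We use Clarke's maximum principle in the following form [24, Theorem 6.2.1]. Let $(\bar x,\bar u)$ minimize a locally Lipschitz function $g(x(0),x(1))$ subject to $\dot x=f(x,u)$, with $u(t)$ in a compact set and $(x(0),x(1))$ in a closed set $\mathcal C$. Let $f$ be continuous, and locally Lipschitz in $x$ uniformly in $u$. Then there are an absolutely continuous $\pi$ and $\mu\ge0$, not both zero, such that

$$-\dot\pi\in\partial_x\langle\pi,f(\bar x,\bar u)\rangle\ \text{ a.e.},\qquad(\pi(0),-\pi(1))\in\mu\,\partial g+N_{\mathcal C},$$

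and $\bar u(t)$ maximizes $\langle\pi(t),f(\bar x(t),\cdot)\rangle$ almost everywhere. Generalized gradients and normal cones are Clarke's. Theorem 3.1 supplies the normal cone that this result needs.

**Theorem 4.1** *Let $(X^*,U^*)$ be a weak LU-solution of (ICP) whose state radii are all positive almost everywhere. Let $F$ and the $H_j$ be continuously gH-differentiable near $x^*=(X^*(0),X^*(1))$, and let the endpoint constraints satisfy $\bar\kappa<\infty$. Then there are an absolutely continuous $\pi=(\pi^C,\pi^R)$ and $\mu\ge0$, not both zero, and $\lambda_j,\nu_j\in\mathbb R$, such that:*

*(a) $-\dot\pi\in\sum_i\big(\pi_i^Cv_i^C+[-1,1]\,\pi_i^Rv_i^R\big)$ almost everywhere along $(X^*,U^*)$;*

*(b) for almost every $t$, the control $U^*(t)$ maximizes*

$$\sum_i\big(\pi_i^C(t)\,\Phi_i^C(X^*(t),U)+|\pi_i^R(t)|\,\Phi_i^R(X^*(t),U)\big)$$

*over $U\in\mathcal U$, and $\pi_i^R(t)\dot X_i^{*R}(t)\ge0$ for every $i$;*

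*(c) $(\pi(0),-\pi(1))\in\mu\,\mathcal DF(x^*)+\sum_j(\lambda_jw_j^C+\nu_jw_j^R)+N_S(x^*)$.*

*Proof* Consider the system on $\mathbb R^{2n}$

$$\dot y_i=\Phi_i^C((y,|z|),U),\qquad\dot z_i=\varsigma_i\Phi_i^R((y,|z|),U),$$

with controls $(U,\varsigma)\in\mathcal U\times\{-1,1\}^n$, where $|z|$ is taken componentwise. Let $\mathcal C$ be the intersection of $\mathcal L(x^*)$ with a small closed ball $\mathcal B$ centered at $x^*$. We have $\big|\frac d{dt}|z_i|\big|=|\dot z_i|$ almost everywhere. Hence a trajectory with endpoints in $\mathcal C$ gives the admissible state $(y,|z|)$ of (ICP), with the same endpoints.

It follows that $X^*$, with $\varsigma_i^*$ a sign of $\dot X_i^{*R}$, minimizes

$$g_0(x)=f^C(x)-f^C(x^*)+|f^R(x)-f^R(x^*)|$$

over these trajectories. Integrating along segments as in Lemma 3.3, we find that $g_0$ is Lipschitz on $S\cap\mathcal B$, and that

$$g_0(x')-g_0(x)\le\sigma_F(x'-x)+o(\|x'-x\|)\quad\text{as }x,x'\to x^*\text{ in }S.$$

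Extend $g_0$ by $g(x)=\min_{s\in S\cap\mathcal B}(g_0(s)+L\|x-s\|)$, with $L$ greater than its Lipschitz constant. The minimizers $s$ tend to $x^*$ as $x\to x^*$. Since $S$ is polyhedral, $s+th\in S$ for each $h\in T_S(x^*)$, all $s\in S$ near $x^*$ and all small $t>0$. Therefore Clarke's directional derivative satisfies $g^\circ(x^*;h)\le\sigma_F(h)$ on $T_S(x^*)$.

Now apply the maximum principle. When the radii are positive, $|z|=z$ near the optimal state. Integration along segments shows that the generalized gradient of $\Phi_i^R$ lies in $[-1,1]v_i^R$, which gives (a). Maximizing over $(U,\varsigma)$ gives (b).

By Theorem 3.1(iii), $N_{\mathcal C}(x^*)$ is the polar of $K(x^*)$. Hence

$$h\mapsto\mu\sigma_F(h)-\langle(\pi(0),-\pi(1)),h\rangle$$

is nonnegative on $K(x^*)$, and Lemma 3.4 gives (c). ∎

Thus, where $\pi_i^R\neq0$ and $\Phi_i^R>0$, the sign of the costate decides whether the $i$-th interval widens or narrows. No measure multiplier appears for the constraint $X^R\ge0$, although the radii may vanish on a null set, for instance at the endpoints.

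## 5 Conclusion

For a constraint with a continuous metric differential, uniform error bounds for the linearized problems are equivalent to uniform error bounds for the nonlinear problem. They also determine its tangent cones, whatever the target metric space. This gives the Dubovitskii–Milyutin formalism the cone it lacked for interval equations. It leads to optimality conditions with interval constraints and interval decision variables, in finite and infinite dimensions.

Two restrictions remain in the interval setting. The equality constraints have fixed right-hand sides. The data must also be gH-differentiable in the centers and radii, which excludes some kinks produced by products of interval variables. We also leave open whether Theorem 3.1 holds in infinite dimensions when Definition 2.1 is required only along lines.
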